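# An exact Hahn-Banach-Lagrange theorem in Fréchet spaces, and the set theory needed beyond them

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

For lower semicontinuous sublinear functions $S$ that may take the value $+\infty$, the Hahn-Banach theorem holds in general only approximately. We study when the approximating net can be replaced by one linear, possibly discontinuous, functional. For closed convex problems with finite value in Fréchet spaces, such a multiplier exists if and only if no directional derivative of the value function at the origin is $-\infty$. In particular, a continuous functional on a closed subspace has a linear extension dominated by $S$ as soon as it has one to every enlargement by one dimension. We also characterize the functions $S$ on a Banach space for which continuous extensions always exist.

In general locally convex spaces, and already in normed spaces, enlargements by fewer than $\kappa$ dimensions suffice, for an uncountable $\kappa$, if and only if $\kappa$ is an $\omega_1$-strongly compact cardinal. Finally, we construct an extension problem on a $\sigma$-compact subspace of $\ell_2$ that has a linear solution if and only if the continuum hypothesis holds.

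## 1. INTRODUCTION AND PRELIMINARY

The Hahn-Banach theorem and its Lagrangian form, due to Simons [20], require a finite sublinear function. Constraints, however, lead to sublinear functions with the value $+\infty$, and for these both theorems fail. A standard example is $S(a,b)=-\sqrt{ab}$ on $\mathbb R^2_+$, with $S=+\infty$ elsewhere: the zero functional on $\mathbb R\times\{0\}$ has no linear extension below $S$. Dinh and Mo [8] proved that, for closed convex data, both theorems survive if the functional is replaced by a net. Related approximation results appear in [5, 9].

When is the net unnecessary? Interior-point conditions are sufficient [22], but not necessary. Necessary and sufficient conditions were given by Bauer and Namioka (see [18, V.5.4]) and by Anger and Lembcke [2], and in the form of closedness conditions in [6, 7]. These criteria are global: they involve a neighbourhood or a closure in the whole space. In finite dimensions there is a much simpler test. A multiplier fails to exist only if the value function has slope $-\infty$ in some direction [16, Theorem 23.3]. Conditions of this one-step kind for positive functionals were studied by Hustad [11].

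We ask whether exactness can always be tested on small subspaces, and how small they may be. For closed convex data the answers are as follows.

- In Fréchet spaces, one dimension is enough to obtain a linear multiplier. The multiplier can be chosen continuous if the feasible perturbations span a closed subspace (Theorem 3.1).
- On a Banach space, $S$ satisfies the continuous Hahn-Banach theorem for all closed subspaces exactly when extension by one dimension is always possible and $\operatorname{dom}S$ spans a closed subspace of finite dimension or finite codimension (Theorem 3.2).
- In arbitrary locally convex spaces, and already in normed spaces, a uniform bound on the dimension needed for linear multipliers exists if and only if there is an $\omega_1$-strongly compact cardinal (Theorem 4.1).
- Even on incomplete subspaces of $\ell_2$, the existence of a linear extension can express the continuum hypothesis, or any other $\Sigma^2_1$ statement (Theorems 5.1 and 5.2).

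The closest results to Theorem 4.1 that we know concern abelian groups and products of Lindelöf spaces [3, 4, 21], and linear equations over $\mathbb Z$ [17]. Theorem 4.1 shows that the same cardinal governs a convex problem over $\mathbb R$.

We work in ZFC, with real vector spaces. For a locally convex Hausdorff space (lcHtvs) $Y$, we write $Y^*$ for its topological dual and $Y^\#$ for its algebraic dual. Dimension means algebraic dimension. A Fréchet space is a complete metrizable lcHtvs. The indicator $i_A$ equals $0$ on $A$ and $+\infty$ elsewhere, and "lsc" stands for lower semicontinuous.

A function $S:Y\to\mathbb R\cup\{+\infty\}$ is *extended sublinear* if it is subadditive and positively homogeneous and $S(0)=0$. A mapping $g$ from a convex set $\operatorname{dom}g\subset X$ into $Y$ is *$S$-convex* if
$$S\big(g(\mu x+(1-\mu)x')-\mu g(x)-(1-\mu)g(x')\big)\le0$$
for all $x,x'\in\operatorname{dom}g$ and $0<\mu<1$. For $x\notin\operatorname{dom}g$, the expressions $S(g(x)+y)$ and $(L\circ g)(x)$ are read as $+\infty$.

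By *closed convex data* we mean the setting of [8, Theorem 3.1]:

- $X,Y$ are lcHtvs, $C\subset X$ is closed and convex, and $f:X\to\mathbb R\cup\{+\infty\}$ is lsc and convex;
- $S$ is an lsc extended sublinear function on $Y$, $g$ is $S$-convex, and $(x,y)\mapsto S(g(x)+y)$ is lsc on $X\times Y$;
- $f(x_0)+S(g(x_0))<+\infty$ for some $x_0\in C$.

The associated *value function* is
$$v(y):=\inf_{x\in C}\big[f(x)+S(g(x)+y)\big],\qquad y\in Y.$$
It is convex, and $v(0)<+\infty$. For $\alpha\in\mathbb R$, an *$\alpha$-multiplier* is a functional $L\in Y^\#$ such that
$$L\le S\ \text{ on }Y,\qquad f+L\circ g\ge\alpha\ \text{ on }C.$$
When $\alpha=v(0)$, this gives the Hahn-Banach-Lagrange equality $\inf_C(f+L\circ g)=\inf_C(f+S\circ g)$.

Section 2 collects the tools. Section 3 contains the exact theorem and its consequences. Sections 4 and 5 prove the set-theoretic equivalences.

## 2. AUXILIARY RESULTS

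We use three known theorems.

**Theorem 2.1** (Ursescu; see [22, Theorem 1.3.7]). *Let $W,E$ be Fréchet spaces and let $\Gamma\subset W\times E$ be closed and convex. If the projection of $\Gamma$ to $E$ is absorbing, then it is a neighbourhood of $0$.*

**Theorem 2.2** (Mazur; see [15, Theorem 1.20]). *A continuous convex function on a nonempty open convex subset of a separable Banach space is Gâteaux differentiable at some point.*

An uncountable cardinal $\kappa$ is *$\omega_1$-strongly compact* if every $\kappa$-complete filter extends to a countably complete ultrafilter. Let $\mathcal P_\kappa(A)$ denote the family of subsets of $A$ of cardinality less than $\kappa$. An ultrafilter on $\mathcal P_\kappa(A)$ is *fine* if it contains $\{s:a\in s\}$ for each $a\in A$.

**Theorem 2.3** (Bagaria and Magidor [3, 4]; see [21, Theorems 1.7 and 1.8]). *An uncountable cardinal $\kappa$ is $\omega_1$-strongly compact if and only if $\mathcal P_\kappa(A)$ carries a countably complete fine ultrafilter for every set $A$. In that case there is a measurable cardinal $\le\kappa$.*

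The following standard observation connects multipliers, the value function and nets.

**Lemma 2.1.** *For closed convex data, $L\in Y^\#$ is an $\alpha$-multiplier if and only if $\alpha+L\le v$ on $Y$. Moreover, every $L\in Y^\#$ with $L\le S$ is the pointwise limit of a net $(y_i^*)\subset Y^*$ with $y_i^*\le S$.*

*Proof.* If $L$ is an $\alpha$-multiplier and $x\in C\cap\operatorname{dom}g$, then
$$f(x)+S(g(x)+y)\ge f(x)+L(g(x))+L(y)\ge\alpha+L(y).$$

Conversely, let $\alpha+L\le v$. The choice $y=-g(x)$ gives $f(x)+L(g(x))\ge\alpha$ for $x\in C\cap\operatorname{dom}g$. The choice $y=tu-g(x_0)$, with $u\in Y$ and $t>0$, gives
$$\alpha+tL(u)-L(g(x_0))\le f(x_0)+tS(u).$$
Dividing by $t$ and letting $t\to\infty$, we get $L(u)\le S(u)$.

Finally, $S$ is the supremum of the convex set $D=\{y^*\in Y^*:y^*\le S\}$, because $S$ is lsc. If $L$ were outside the $\sigma(Y^\#,Y)$-closure of $D$, separation would give $y\in Y$ with $L(y)>S(y)$. ∎

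## 3. EXACT HAHN-BANACH-LAGRANGE THEOREM

### Linear multipliers in Fréchet spaces

The next proof uses convex series in the sense of Jameson [12]. Its passage from a seminorm estimate to a linear minorant is classical; compare [2].

**Theorem 3.1 [Exact Hahn-Banach-Lagrange theorem].** *Consider closed convex data in which $X$ and $Y$ are Fréchet spaces, and let $\alpha\in\mathbb R$. The following are equivalent:*

(i) *$\inf_{t>0}\,(v(ty)-\alpha)/t>-\infty$ for every $y\in Y$;*

(ii) *there is an $\alpha$-multiplier;*

(iii) *there is a net $(y_i^*)\subset Y^*$ with $y_i^*\le S$ which has a finite limit at every point of $Y$ and satisfies $f(x)+\lim_i(y_i^*\circ g)(x)\ge\alpha$ for all $x\in C$.*

*If these hold and $E:=\operatorname{span}(\operatorname{dom}v)$ is closed, then there is a continuous $\alpha$-multiplier.*

For $\alpha=v(0)\in\mathbb R$, condition (i) says that $v'(0;y)>-\infty$ for every $y$. No uniformity in $y$ is required.

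*Proof.* Lemma 2.1 gives (ii) ⇔ (iii) and (ii) ⇒ (i).

[(i) ⇒ (ii)] Denote the infimum in (i) by $p(y)$. Taking $y=0$ shows that $v(0)\ge\alpha$ and $p(0)=0$. Clearly $p$ is positively homogeneous and $p\le v-\alpha$. For $t,s>0$ and $r=ts/(t+s)$, convexity of $v$ gives
$$\frac{v(r(y+y'))-\alpha}{r}\le\frac{v(ty)-\alpha}{t}+\frac{v(sy')-\alpha}{s}.$$
Thus $p$ is extended sublinear. Its domain is the cone generated by $\operatorname{dom}v$, so $E=\operatorname{dom}p-\operatorname{dom}p$.

The set
$$M:=\{(x,y,r):x\in C,\ f(x)+S(g(x)+y)\le\alpha+r\}$$
is closed and convex in the Fréchet space $X\times Y\times\mathbb R$. It contains a point $m_0=(x_0,0,r_0)$. The function $\Psi(x,y,r):=p(y)-r$ is convex on $M$ and takes values in $(-\infty,0]$ there.

We claim that $\Psi$ is bounded below on a neighbourhood of $m_0$ in $M$. Otherwise there are $m_n\in M$ with $m_n\to m_0$ and $\Psi(m_n)\le-4^n$. This sequence is bounded, so the series
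$$m=\sum_{k\ge1}2^{-k}m_k,\qquad m_n'=\frac1{1-2^{-n}}\sum_{k\ge1,\ k\ne n}2^{-k}m_k$$
converge, and their sums belong to $M$. Since $m=2^{-n}m_n+(1-2^{-n})m_n'$ and $\Psi(m_n')\le0$, we get $\Psi(m)\le-2^n$ for every $n$. This contradiction proves the claim.

Choose a closed convex neighbourhood $U$ of $0$ such that $\Psi$ and the coordinate $r$ are bounded on $M_0:=M\cap(m_0+U)$. Let $Q$ be the projection of $M_0$ to $Y$. Then $Q$ is convex, $0\in Q$, and $|p|\le c$ on $Q$ for some $c>0$.

Every $y\in\operatorname{dom}p$ has a positive multiple in $Q$. Indeed, some $(x,ty,r)$ with $t>0$ lies in $M$, and the segment from $m_0$ to this point begins in $M_0$. Hence $Q-Q$ is absorbing in $E$, and its gauge $\mu$ is a seminorm on $E$.

If $y=t(q-q')$ with $t>0$ and $q,q'\in Q$, then $tp(q)\le p(y)+tp(q')$, so $p(y)\ge-2ct$. Therefore $p\ge-2c\mu$ on $E$. It follows that
$$\tilde p(y):=\inf_{u\in\operatorname{dom}p}\big[p(u)+2c\mu(y-u)\big],\qquad y\in E,$$
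is a finite sublinear function with $\tilde p\le p$ and $|\tilde p|\le2c\mu$. The classical Hahn-Banach theorem gives a linear $L\le\tilde p$ on $E$. Since $v=+\infty$ outside $E$, every linear extension of $L$ to $Y$ satisfies $\alpha+L\le v$. By Lemma 2.1 it is an $\alpha$-multiplier.

Suppose now that $E$ is closed. Apply Theorem 2.1 to the graph of the map $M_0\times M_0\to E$ which subtracts the $Y$-coordinates. It shows that $Q-Q$ is a neighbourhood of $0$ in $E$. As $|L|\le2c\mu$, the functional $L$ is continuous on $E$, and we may take a continuous extension to $Y$. ∎

The dual value is also determined by lines.

**Corollary 3.1 [Dual value].** *For closed convex data in Fréchet spaces,*
$$\sup_{L\in Y^\#,\ L\le S}\ \inf_C\,(f+L\circ g)=\inf_{y\in Y}\ \liminf_{t\downarrow0}v(ty).$$

*Proof.* The inequality "$\le$" follows from Lemma 2.1. Let $\alpha$ be a real number below the right-hand side, so that $\alpha<v(0)<+\infty$. Given $y$, choose $\delta>0$ with $v(ty)\ge\alpha$ for $0<t\le\delta$. For $t>\delta$, convexity gives
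$$v(ty)\ge v(0)-\frac t\delta\,(v(0)-\alpha).$$
So (i) of Theorem 3.1 holds, and an $\alpha$-multiplier exists. ∎

**Corollary 3.2 [Exact Hahn-Banach theorem].** *Let $S$ be an lsc extended sublinear function on a Fréchet space $X$. Let $F\subset X$ be a closed subspace and let $\phi\in F^*$ satisfy $\phi\le S$ on $F$. Then $\phi$ has a linear extension to $X$ dominated by $S$ if and only if it has one to $F+\mathbb Rx$ for every $x\in X$. If $F+\operatorname{span}(\operatorname{dom}S)$ is closed, the extension can then be chosen continuous.*

*Proof.* Take $Y=X$, $C=F$, $g=\mathrm{id}$ and $\alpha=0$, with $f=-\phi$ on $F$ and $f=+\infty$ elsewhere. Then
$$v(x)=\inf_{u\in F}\,[S(u+x)-\phi(u)] \tag{3.1}$$
is positively homogeneous, with domain $F+\operatorname{dom}S$. The $0$-multipliers are exactly the dominated extensions of $\phi$, because $L\ge\phi$ on a subspace forces equality there. A dominated extension $L_x$ to $F+\mathbb Rx$ gives $v(x)\ge L_x(x)>-\infty$. Now apply Theorem 3.1. ∎

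**Corollary 3.3 [Exact sandwich theorem].** *On a Fréchet space $X$, let $S$ be lsc and extended sublinear, and let $f$ be proper, lsc and convex, with $\operatorname{dom}f\cap\operatorname{dom}S\neq\emptyset$. There is $L\in X^\#$ with $-f\le L\le S$ if and only if for every $y\in X$ there is $c\in\mathbb R$ such that*
$$f(x)+S(x+ty)\ge-ct\qquad\text{for all }x\in X,\ t>0.$$

*Proof.* Take $C=Y=X$, $g=\mathrm{id}$ and $\alpha=0$ in Theorem 3.1. ∎

**Corollary 3.4 [Exact Farkas lemma].** *Consider closed convex data in Fréchet spaces with $S=i_{-K}$, where $K$ is a closed convex cone. There is $L\in Y^\#$ with $L\ge0$ on $K$ and $f+L\circ g\ge0$ on $C$ if and only if for every $y\in Y$ there is $c\in\mathbb R$ such that*
$$x\in C,\quad t>0,\quad g(x)+ty\in-K\quad\Longrightarrow\quad f(x)\ge-ct.$$
*If $K-K=Y$, then $L$ can be chosen continuous.*

*Proof.* Take $\alpha=0$ in Theorem 3.1. Since $-g(x_0)-K\subset\operatorname{dom}v$, we have $K-K\subset E$. ∎

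The last assertion applies, for example, to the positive cone of $L^p[0,1]$, $1\le p<\infty$, whose interior is empty.

### Continuous extensions in Banach spaces

We now determine the functions $S$ on a Banach space for which the net in [8, Corollary 3.1] can always be replaced by one continuous functional.

**Theorem 3.2.** *Let $S$ be an lsc extended sublinear function on a Banach space $X$, and let $E=\operatorname{span}(\operatorname{dom}S)$. The following are equivalent:*

(i) *for every closed subspace $F$, every $\phi\in F^*$ with $\phi\le S$ on $F$ extends to some $z\in X^*$ with $z\le S$;*

(ii) *$E$ is closed and has finite dimension or finite codimension, and every $\phi$ as in (i) has a dominated linear extension to $F+\mathbb Rx$ for each $x\in X$.*

*If these hold, then $\operatorname{dom}S$ has nonempty interior in $E$.*

*Proof.* [(ii) ⇒ (i)] The sum $F+E$ is closed for every closed $F$, so Corollary 3.2 applies.

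[(i) ⇒ (ii)] Only the assertions about $E$ and $\operatorname{dom}S$ need proof. Put $H=\operatorname{cl}E$.

*Step 1. If $X$ is separable, then $\operatorname{dom}S$ has nonempty interior in $H$. In particular, $E=H$.*

Choose $a_n\in\operatorname{dom}S$ with dense span in $H$, scaled so that $\|a_n\|\le2^{-n}$ and $|S(a_n)|\le2^{-n}$. Put $e=\sum a_n$ and define $T:c_0\to H$ by $Tu=\sum u_na_n$. By lower semicontinuity, $\psi(u):=S(e+Tu)\le2$ whenever $\|u\|\le1$. So the convex function $\psi$ is continuous on the open unit ball. By Theorem 2.2 it is Gâteaux differentiable at some $u_0$ in that ball. Put $q=e+Tu_0$ and
$$\partial S(q)=\{z\in X^*:z\le S,\ z(q)=S(q)\}.$$

This set is nonempty, by (i) applied to $\phi(tq)=tS(q)$. For each of its elements $z$, the functional $z\circ T$ is a subgradient of $\psi$ at $u_0$, and hence equals the derivative. Since $T$ has dense range in $H$,
$$\text{all elements of }\partial S(q)\text{ agree on }H. \tag{3.2}$$

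Let $x\in H$ and $P=\operatorname{span}\{q,x\}$. By (i), each subgradient of $S|_P$ at $q$ extends to an element of $\partial S(q)$. By (3.2), $S|_P$ therefore has exactly one subgradient at $q$. In finite dimensions, a nonempty bounded subdifferential occurs only at interior points of the domain [16, Theorem 23.4]. Thus $q+tx\in\operatorname{dom}S$ for small $|t|$.

So $\operatorname{dom}S-q$ is absorbing in $H$. Theorem 2.1, applied to $\{(r,x)\in\mathbb R\times H:S(q+x)\le r\}$, shows that $q$ is an interior point.

*Step 2. If $X$ is separable, then $H$ has finite dimension or finite codimension.*

Suppose not. Keep $q$ from Step 1 and fix $z\in\partial S(q)$. Every infinite-dimensional Banach space contains a normalized basic sequence [1, Chapter 1]. Choose one, $(h_n)$, in a closed complement of $\mathbb Rq$ in $H$. Its coordinate functionals extend to a bounded sequence $(h_n^*)\subset X^*$ with $h_n^*(q)=0$. Choose also $k_n\in X$ with $\|k_n\|\le2$ whose classes form a normalized basic sequence in $X/H$.

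For small $\varepsilon>0$, the operator
$$Ax:=x+\varepsilon\sum_n4^{-n}h_n^*(x)\,k_n$$
is an automorphism of $X$ fixing $q$. Let $N=\mathbb Rq+\operatorname{cl}\operatorname{span}\{h_n\}$ and $F=A(N)$, a closed subspace. If $x\in N$ and $Ax\in H$, then passing to $X/H$ shows that $h_n^*(x)=0$ for all $n$. Hence $F\cap H=\mathbb Rq$.

Define $\phi\in F^*$ by
$$\phi(Ax):=z(Ax)+\sum_n2^{-n}h_n^*(x),\qquad x\in N.$$
Then $\phi=z$ on $\mathbb Rq$, and $S=+\infty$ on $F\setminus\mathbb Rq$. So $\phi\le S$ on $F$, and (i) gives an extension $z'\in\partial S(q)$. By (3.2), $z'-z$ vanishes on $H$. Evaluating it at $Ah_n$ gives
$$\varepsilon4^{-n}(z'-z)(k_n)=2^{-n}.$$
This is impossible, since $(k_n)$ is bounded.

*Step 3. The general case.*

Property (i) passes to the restriction of $S$ to any closed subspace. Suppose that $E$ has infinite dimension and infinite codimension. Take a separable closed subspace $Z$ containing infinitely many independent elements of $\operatorname{dom}S$ and infinitely many vectors independent modulo $E$. Then $\operatorname{span}(Z\cap\operatorname{dom}S)$ has infinite dimension and codimension in $Z$, contrary to Steps 1 and 2.

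Suppose next that $\operatorname{dom}S$ has empty interior in $H$. Choose increasing countable $\mathbb Q$-linear subspaces $N_k\subset H$ such that each point of $N_k$ is a limit of points of $N_{k+1}\setminus\operatorname{dom}S$, and also a limit of points of $\operatorname{span}(N_{k+1}\cap\operatorname{dom}S)$. Let $Z=\operatorname{cl}\bigcup_kN_k$. Then $Z\cap\operatorname{dom}S$ has dense span and empty interior in $Z$, contrary to Step 1. So $\operatorname{dom}S$ has interior points in $H$, and $E=H$. ∎

The one-step condition in (ii) cannot be omitted. For indicators of closed cones in finite dimensions it is equivalent to polyhedrality, by Mirkil's theorem [14].

## 4. THE EQUIVALENCE OF LOCAL FARKAS AND HAHN-BANACH-LAGRANGE THEOREMS WITH A LARGE CARDINAL AXIOM

We first turn an arbitrary system of linear inequalities into an extension problem with lsc data. A *linear system* is a family
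$$\langle a_j,t\rangle:=\sum_{i\in I}a_{ji}t_i\le b_j,\qquad j\in J, \tag{4.1}$$
in real unknowns $(t_i)_{i\in I}$, where each $a_j$ has finite support.

Fix a nonempty set $Z$ of bounded real functions on $I$. On $\Omega=Z\times\{1,2,\dots\}$ consider the constant function $\mathbf 1$ and the functions
$$w(z,n)=\frac1n,\qquad x_i(z,n)=z(i),\qquad y_j(z,n)=n\big(\max\{\langle a_j,z\rangle-b_j,\,0\}\big)^2.$$
For $J_0\subset J$, let $X_{J_0}$ be the span of $\mathbf 1$, $w$, all the $x_i$, and the $y_j$ with $j\in J_0$.

Put $\rho(z,n)=n(1+\|z\|_\infty)^2$. For every $h\in X_J$ the function $h/\rho$ is bounded, so we may define
$$\|h\|:=\sup_\Omega|h|/\rho,\qquad S(h):=\sup_\Omega h. \tag{4.2}$$
Point evaluations are continuous for this norm, so $S$ is an lsc extended sublinear function on $X_J$. Also $S(\lambda w)=\max\{\lambda,0\}$, so $S$ dominates the zero functional on $\mathbb Rw$.

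**Lemma 4.1.**

(a) *If $L\in X_J^\#$ satisfies $L\le S$ and $L(w)=0$, then $t_i=L(x_i)$ solves (4.1).*

(b) *Let $t$ solve the inequalities indexed by $J_0$, and suppose that on each finite subset of $I$ it agrees with some member of $Z$. Then there is a linear $L\le S$ on $X_{J_0}$ with $L(w)=0$.*

*Proof.* (a) From $L(\pm\mathbf 1)\le\pm1$ we get $L(\mathbf 1)=1$. Let $e_j=\sum_ia_{ji}x_i-b_j\mathbf 1$. For $\varepsilon>0$, the arithmetic-geometric mean inequality gives
$$e_j-\varepsilon y_j-\frac{w}{4\varepsilon}\le0\quad\text{on }\Omega.$$
Hence $L(e_j)\le\varepsilon L(y_j)$. Letting $\varepsilon\downarrow0$ gives $L(e_j)\le0$.

(b) For a finite combination $h=\gamma\mathbf 1+\delta w+\sum\lambda_ix_i+\sum\nu_jy_j$ of the generators of $X_{J_0}$, put
$$L(h)=\gamma+\sum\lambda_it_i.$$
Choose $z\in Z$ that agrees with $t$ at the indices $i$ in this combination and on the supports of the $a_j$ involved. The $y_j$ involved vanish at every $(z,n)$, so $h(z,n)\to L(h)$ as $n\to\infty$. In particular, a combination representing the zero function receives the value $0$. Thus $L$ is well defined and linear, and $L(h)\le\sup_\Omega h$. ∎

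**Theorem 4.1.** *For an uncountable cardinal $\kappa$, the following are equivalent.*

(i) *$\kappa$ is $\omega_1$-strongly compact.*

(ii) *[Local Hahn-Banach-Lagrange theorem] For all closed convex data and all $\alpha\in\mathbb R$, an $\alpha$-multiplier exists provided that $v-\alpha$ has a linear minorant on each subspace of $Y$ of dimension less than $\kappa$.*

(iii) *[Local Hahn-Banach theorem] Let $S$ be an lsc extended sublinear function on an lcHtvs $X$, let $F$ be a closed subspace, and let $\phi\in F^*$. If $\phi$ has a linear extension dominated by $S$ to $F+G$ for every subspace $G$ with $\dim G<\kappa$, then it has one to $X$.*

(iv) *Statement (iii) holds whenever $X$ is normed, $\dim F=1$ and $\phi=0$.*

(v) *[Local Farkas lemma] Every linear system has either a solution or an inconsistent subsystem with fewer than $\kappa$ inequalities.*

*Proof.* [(i) ⇒ (ii)] By Theorem 2.3 there is a countably complete fine ultrafilter $\mathcal U$ on $\mathcal P_\kappa(Y)$. For each $s\in\mathcal P_\kappa(Y)$, choose $L_s\in Y^\#$ with $\alpha+L_s\le v$ on $\operatorname{span}s$.

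A countably complete ultrafilter on $\mathbb R$ is principal. So for each $y$, the function $s\mapsto L_s(y)$ is constant on a member of $\mathcal U$. Call this constant $L(y)$. Since $\mathcal U$ is closed under finite intersections, $L$ is linear. Since $\mathcal U$ is fine, $\alpha+L(y)\le v(y)$ for every $y$. Lemma 2.1 now applies.

[(ii) ⇒ (iii)] Use the data from the proof of Corollary 3.2. A dominated extension to $F+G$ restricts to a linear minorant on $G$ of the function (3.1).

[(iii) ⇒ (iv)] This is a special case.

[(iv) ⇒ (v)] Suppose that every subsystem of (4.1) with fewer than $\kappa$ inequalities is consistent. Carry out the construction above, with $Z$ the set of all bounded functions on $I$. A subspace $G\subset X_J$ of dimension less than $\kappa$ lies in some $X_{J_0}$ with $|J_0|<\kappa$. By Lemma 4.1(b), the zero functional on $\mathbb Rw$ has a dominated extension to $\mathbb Rw+G$. By (iv) it has one to $X_J$, and Lemma 4.1(a) gives a solution of (4.1).

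[(v) ⇒ (i)] The passage from positive functionals to ultrafilters used here goes back to Mackey [13]. Let $A$ be a set, let $P=\mathcal P_\kappa(A)$, and put $P_a=\{s\in P:a\in s\}$. Write $\chi_B$ for the characteristic function of $B\subset P$. In unknowns $\Lambda(h)$, $h\in\mathbb R^P$, consider the linear system
$$\Lambda(h+h')=\Lambda(h)+\Lambda(h'),\qquad\Lambda(\lambda h)=\lambda\Lambda(h),\qquad\Lambda(h)\ge0\ \text{ for }h\ge0,$$
$$\Lambda(\chi_P)=1,\qquad\Lambda(\chi_{P_a})=1\ \text{ for }a\in A,$$
with each equation read as two inequalities. A subsystem of size less than $\kappa$ uses the last condition only for $a$ in some $s\in P$. Evaluation at $s$ solves that subsystem. By (v), the whole system has a solution $\Lambda$.

The sets $B$ with $\Lambda(\chi_B)=1$ form a filter. Extend it to an ultrafilter $\mathcal U$. Then $\mathcal U$ is fine, and $\Lambda(\chi_B)>0$ for every $B\in\mathcal U$. If $\mathcal U$ were not countably complete, it would contain a decreasing sequence $(B_n)$ with empty intersection. The function
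$$h=\sum_n\chi_{B_n}/\Lambda(\chi_{B_n})$$
would then be finite everywhere, while positivity would give $\Lambda(h)\ge N$ for all $N$. This is impossible, and Theorem 2.3 yields (i). ∎

By Theorem 2.3, statements (ii)–(v) fail for $\kappa=\aleph_1$, for $\kappa=(2^{\aleph_0})^+$, and for every uncountable $\kappa$ if there is no measurable cardinal.

A normed counterexample to (iv) remains a counterexample when $X$ is given its finest locally convex topology. That topology is complete and makes every linear functional continuous. So Corollary 3.2 fails both for normed spaces and for complete lcHtvs in general.

## 5. THE EQUIVALENCE OF AN EXTENSION PROBLEM WITH THE CONTINUUM HYPOTHESIS

Restricting attention to explicit problems on separable spaces does not remove the dependence on set theory.

Suppose that the set $Z$ in Section 4 is countable, and enumerate $\Omega$ as $(\omega_k)_{k\ge1}$. The map
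$$h\mapsto\big(2^{-k}h(\omega_k)/\rho(\omega_k)\big)_k \tag{5.1}$$
identifies $X_J$ with a linear subspace of $\ell_2$. Under this identification, $S(\xi)=\sup_kc_k\xi_k$ with $c_k=2^k\rho(\omega_k)$. So $S$ is lsc for the Hilbert norm. Lemma 4.1 is purely algebraic and remains valid.

Let $\Delta=\{0,1\}^{\mathbb N}$. The next proof adapts Sierpiński's decomposition of the plane [19] and a counting argument of the kind used by Erdős and Hajnal [10].

**Theorem 5.1.** *There are an explicitly defined $\sigma$-compact linear subspace $X\subset\ell_2$, an lsc extended sublinear function $S$ on $X$, and a vector $w\in X$ with $S\ge0$ on $\mathbb Rw$, with the following properties.*

(a) *The zero functional on $\mathbb Rw$ has a linear extension dominated by $S$ to $\mathbb Rw+G$ for every subspace $G\subset X$ with $\dim G\le\aleph_1$.*

(b) *It has such an extension to $X$ if and only if $2^{\aleph_0}=\aleph_1$.*

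*Proof.* Let $I=\Delta^2$ and consider the linear system
$$\sum_{\xi\in A,\ \eta\in B}t(\xi,\eta)\ge m^3\qquad(m\ge1,\ A,B\subset\Delta,\ |A|=|B|=m). \tag{5.2}$$
Let $Z$ be the countable set of continuous integer-valued functions on $\Delta^2$. Every integer-valued function on $\Delta^2$ agrees with a member of $Z$ on each finite set. Define $X=X_J$, $S$ and $w$ as in Section 4, and embed $X$ in $\ell_2$ by (5.1).

Each coordinate of $x_i$ depends continuously on $i\in\Delta^2$. For fixed $m$, each coordinate of $y_j$ depends continuously on the points listing $A$ and $B$, and these lists range over an open subset of $\Delta^{2m}$. Moreover, $|x_i|/\rho\le1$ and $|y_j|/\rho\le m^6$. By dominated convergence, both maps are continuous into $\ell_2$. The generators therefore form a $\sigma$-compact set, and so does their span $X$.

*Every subsystem of (5.2) of size at most $\aleph_1$ has an integer solution.* Such a subsystem involves a set $\Delta_0\subset\Delta$ of size at most $\aleph_1$. Well-order $\Delta_0$ so that each point has countably many predecessors. For each $\xi\in\Delta_0$, choose an injection $e_\xi:\{\eta:\eta\preceq\xi\}\to\{1,2,\dots\}$. On $\Delta_0^2$ put
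$$t(\xi,\eta)=\begin{cases}8e_\xi(\eta)&\text{if }\eta\preceq\xi,\\ 8e_\eta(\xi)&\text{if }\xi\prec\eta,\end{cases}$$
and put $t=0$ elsewhere.

Let $A,B\subset\Delta_0$ have $m$ elements each. At most $m^2/4$ pairs in $A\times B$ of each of the two types satisfy $t\le2m$. So at least $m^2/2$ pairs satisfy $t>2m$, and the sum over $A\times B$ is at least $m^3$.

Lemma 4.1(b) now gives (a). Since $\dim X\le2^{\aleph_0}$, it also gives the "if" part of (b).

*If $2^{\aleph_0}\ge\aleph_2$, then (5.2) has no real solution.* Let $t:\Delta^2\to\mathbb R$, and fix $A_0\subset\Delta$ of size $\aleph_1$. For each $\eta\in\Delta$ there is a positive integer $N$ such that $\{\xi\in A_0:t(\xi,\eta)\le N\}$ is infinite. One value of $N$ works for at least $\aleph_2$ points $\eta$.

Put $m=N+1$. For each of these points choose an $m$-element set $A_\eta\subset A_0$ on which $t(\cdot,\eta)\le N$. There are only $\aleph_1$ such sets, so one set $A$ is chosen for infinitely many $\eta$. Let $B$ consist of $m$ of them. Then the sum over $A\times B$ is at most $Nm^2<m^3$.

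Lemma 4.1(a) completes the proof of (b). ∎

For this problem, the approximate theorem of [8] always provides a net of continuous functionals $z_i^*\le S$ with $z_i^*(w)\to0$. By Lemma 2.1 and Theorem 5.1, such a net can be chosen with a finite limit at every point of $X$ exactly when the continuum hypothesis holds.

The construction extends to every $\Sigma^2_1$ statement, that is, every assertion that some set of reals has a property expressible by quantifying over reals and integers. We use the following formulation.

**Theorem 5.2.** *Let $\theta$ be a first-order sentence involving equality, finitely many given Borel relations on $\Delta$, and further relation symbols $P_1,\dots,P_l$. From these data one can explicitly define an analytic linear subspace $X\subset\ell_2$, an lsc extended sublinear function $S$ on $X$, and $w\in X$ with $S\ge0$ on $\mathbb Rw$, such that the following are equivalent:*

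(i) *$\theta$ is true in $\Delta$ for some interpretation of $P_1,\dots,P_l$ by arbitrary relations;*

(ii) *there is $L\in X^\#$ with $L\le S$ and $L(w)=0$.*

*Proof.* *Step 1. A constraint problem with values in $\mathbb N=\{0,1,\dots\}$.*

Assume that $\theta$ is built with $\neg,\wedge,\exists$ and uses the variables $u_1,\dots,u_d$. For $a\in\Delta^d$ and $b\in\Delta$, let $a[r,b]$ be $a$ with its $r$-th entry replaced by $b$. Introduce the following unknowns:

- $P_k(\bar b)$, for each tuple $\bar b$ of the appropriate length;
- $T(\psi,a)$, for each subformula $\psi$ and each $a\in\Delta^d$;
- $W(\psi,a,n)$ and $D(\psi,a,b)$, for each existential subformula $\psi$ and all $a\in\Delta^d$, $n\in\mathbb N$, $b\in\Delta$.

They form a standard Borel space $V$. We impose the following rules. The unknowns $P_k,T,W$ take values in $\{0,1\}$. The values of $T$ on atomic formulas agree with the given relations and with the $P_k$. The values of $T$ obey the truth tables of $\neg$ and $\wedge$, and $T(\theta,a)=1$. Finally, for $\psi=\exists u_r\,\psi'$:

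- if $T(\psi',a[r,b])=1$, then $T(\psi,a)=1$;
- if $T(\psi,a)=1$, $T(\psi',a[r,b])=0$ and $D(\psi,a,b)=n$, then $W(\psi,a,n)\ne b(n)$.

Each rule involves at most four unknowns. Whether given values of finitely many given unknowns violate a rule is a Borel condition.

Suppose that all rules hold and $T(\psi,a)=1$ for an existential $\psi$. The last rule, applied to $b=W(\psi,a,\cdot)$, forces $T(\psi',a[r,b])=1$. By induction on formulas, $T$ is the truth function, so (i) holds. Conversely, if (i) holds, let $T$ be the truth function, let $W$ record witnesses, and let $D$ record a coordinate at which a non-witness differs from the chosen witness. Then all rules hold.

*Step 2. A linear system.*

Take real unknowns $t(\nu,h)$ with $\nu\in V$ and $h\in\mathbb Z^{\mathbb N}$. For signs $\sigma_k=\pm1$ and $\beta\in\mathbb Z$, include the inequality
$$\sum_{k=1}^m\sigma_k\,t(\nu_k,h_k)\le\beta \tag{5.3}$$
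whenever $\sum_k\sigma_kh_k(s(\nu_k))\le\beta$ for every assignment $s:\{\nu_1,\dots,\nu_m\}\to\mathbb N$ that violates no rule. The $\nu_k$ need not be distinct. If $s:V\to\mathbb N$ obeys all rules, then $t(\nu,h)=h(s(\nu))$ is an integer solution of (5.3).

Conversely, let $t$ be a real solution. For each $\nu$, the system forces $t(\nu,\cdot)$ to be additive and monotone. Let $\chi_n$ be the characteristic function of $\{n+1,n+2,\dots\}$. We claim that $t(\nu,\chi_{n_\nu})=0$ for some $n_\nu$. Otherwise, choose positive integers $d_n$ with $d_nt(\nu,\chi_n)\ge1$. Then $h=\sum_nd_n\chi_n$ belongs to $\mathbb Z^{\mathbb N}$ and $t(\nu,h)\ge N$ for every $N$, which is impossible.

Every finite set $\{\nu_1,\dots,\nu_m\}$ now has an assignment $s$ that violates no rule and satisfies $s(\nu_k)\le n_{\nu_k}$ for all $k$. If it had none, the false inequality
$$-\sum_kt(\nu_k,\chi_{n_{\nu_k}})\le-1$$
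would belong to the system. By compactness of $\prod_{\nu\in V}\{0,\dots,n_\nu\}$, some assignment on $V$ obeys all rules.

Thus (i) gives an integer solution of (5.3), and any real solution of (5.3) gives (i).

*Step 3. The extension problem.*

Embed $I=V\times\mathbb Z^{\mathbb N}$ in $\Delta$ by a Borel injection. Let $Z$ consist of the restrictions to $I$ of the continuous integer-valued functions on $\Delta$. Apply the construction of Section 4 to the system (5.3), followed by the embedding (5.1). Lemma 4.1 and Step 2 give the equivalence of (i) and (ii).

The inequalities (5.3) are indexed by a Borel set $J$, since their definition quantifies only over finite tuples of integers. The maps $i\mapsto x_i$ and $j\mapsto y_j$ into $\ell_2$ have Borel coordinates, so they are Borel. Their ranges are analytic, and hence so is $X$. ∎
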